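\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\lin}{lin}

\title{Box-Perfect Graphs Are Equitably Subpartitionable\\ up to Large Multiples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-2em}
\begin{abstract}
Lancini and Pisanu used a parity argument to show that a box-TDI polyhedron need not have an equitably subpartitionable (ESP) description. We determine where such an argument can work. Call a system $q$-ESP if $q$ copies of any collection of its rows can be replaced by $2q$ equitable halves at no extra cost. We prove that a box-TDI system $Ax\le b$, $x\ge0$ with $A$ integral is $q$-ESP either for all large $q$ or for no odd $q$. The second case holds exactly when a normal cone has an \emph{odd cone} as a minor, the smallest odd cone being that of Lancini and Pisanu. We also prove that it never occurs for box-perfect graphs. Hence a graph is box-perfect if and only if it is $q$-ESP for all large $q$. This is the lattice relaxation of the conjecture of Ding, Zang, and Zhao that box-perfect graphs are ESP. The conjecture itself is the case $q=1$, which we do not settle.
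\end{abstract}

\section{Introduction}
This work studies the arithmetic part of the gap between box-total dual integrality and equitable subpartitionability.

A rational system is \emph{totally dual integral} (TDI) if every integer objective with a finite maximum has an integer optimal dual solution. It is \emph{box-TDI} if it stays TDI whatever rational bounds are imposed on the variables; see Schrijver~\cite{Sch}. A graph is \emph{box-perfect}, in the sense of Cameron and Edmonds, if its \emph{clique system}, which consists of $x\ge0$ and $x(K)\le1$ for all cliques $K$, is box-TDI.

A standard way to prove box-TDIness is to verify \emph{equitable subpartitionability} (ESP), which asks that every collection of rows can be replaced by two collections covering half of it each, up to rounding, at no extra cost. The method goes back to Ding and Zang~\cite{DZ} and was developed in~\cite{CCZ,DTZ}. Ding, Zang, and Zhao~\cite[Conjecture 1.4]{DZZ} conjectured that it loses nothing on graphs: every box-perfect graph should be ESP. Their conjecture also proposed a list of forbidden subgraphs, and that part was refuted in~\cite{CGR}. To our knowledge, the ESP part is open.

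For general polyhedra, Lancini and Pisanu~\cite{LP} showed that the method does lose something. They translated ESP into a halving property of normal cones, called balancedness, and observed that it fails for the cone generated by the rows of
\[
\Gamma=\begin{pmatrix}1&0&0&1\\0&1&0&1\\0&0&1&1\\1&1&1&1\end{pmatrix}.
\]
The vector $z=(1,1,1,2)$ lies in this cone, and its only possible halves are the rows of $\Gamma$. Each row has an odd number of ones in its first three entries, so no two rows sum to $z$. In~\cite{LP2} they further showed that a cone is balanced exactly when its intersections with integer boxes have the integer decomposition property.

The parity argument proves more than is needed. Although $2z$ is a sum of four halves of $z$, for no odd $q$ is $qz$ a sum of $2q$ halves. This suggests a question: \emph{which box-TDI systems have a failure of ESP that persists for arbitrarily large multiples, and can a box-perfect graph be one of them?} A priori, such a failure could come from a congruence to any modulus, placed anywhere in a normal cone.

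We answer both parts for systems $Ax\le b$, $x\ge0$ with $A$ integral. First, such a failure occurs if and only if a normal cone has as a minor an \emph{odd cone}, that is, a cone in which the argument above works verbatim with $3$ replaced by an odd number (Theorem~\ref{thm:main} and Corollary~\ref{cor:systems}). Second, it never occurs for box-perfect graphs (Theorem~\ref{thm:graphs}). Explicitly, let $G$ be box-perfect, let $d$ be a nonnegative integer weight vector, and let $\alpha(d)$ be the maximum weight of a stable set. For every $q$ above a threshold depending only on the order of $G$, there are integer vectors $d_1,\dots,d_{2q}$ with
\begin{equation}\label{eq:intro}
\lfloor d/2\rfloor\le d_k\le\lceil d/2\rceil,\qquad \sum_k d_k=q\,d,\qquad \sum_k\alpha(d_k)=q\,\alpha(d).
\end{equation}
The conjecture of Ding, Zang, and Zhao asks for $q=1$. That some $q$ works is easy. What we prove is that no congruence restricts $q$.

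Relaxing a decomposition conjecture to a statement about lattices follows Lov\'asz's work on perfect matchings~\cite{Lov}; see also~\cite{ACLS} for dijoins. Decompositions up to powers of two are studied in~\cite{ACGT,Val}. They leave open what happens for odd multiples, which is our subject. For \emph{simplicial} box-TDI cones, Chervet, Grappe, and Vall\'ee~\cite{CGV} described the Hilbert bases through a decomposition theorem. We do not use it, and our cones are arbitrary.

\paragraph{Outline.}
Section~\ref{sec:prelim} collects definitions and known facts. Section~\ref{sec:cones} relates multiple subpartitions to lattices in normal cones. Section~\ref{sec:obstruction} identifies the obstruction, and Section~\ref{sec:graphs} excludes it from box-perfect graphs.

\section{Preliminaries}\label{sec:prelim}
Polyhedra are rational and nonempty, and cones are polyhedral with apex $0$. A \emph{system} is a feasible system $Ax\le b$, $x\ge0$, where $A$ is integral with $n$ columns and $b$ is rational. For a vertex $v$ of its polyhedron $P$, the normal cone $N_P(v)$ is generated by the rows tight at $v$ and the vectors $-e_j$ with $v_j=0$. An integer vector is \emph{odd} or \emph{even} according to the sum of its entries.

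A \emph{collection} $\Lambda$ is a finite multiset of rows of $A$. We write $d_\Lambda$ for the sum of these rows and $b(\Lambda)$ for the sum of their right-hand sides. For a positive integer $q$, a \emph{$q$-fold equitable subpartition} of $\Lambda$ is a list of collections $\Lambda_1,\dots,\Lambda_{2q}$ such that:
\begin{enumerate}[label=(E\arabic*)]
\item $\sum_k b(\Lambda_k)\le q\,b(\Lambda)$;
\item for each coordinate $j$, at least $q$ indices $k$ satisfy $(d_{\Lambda_k})_j\ge\lceil (d_\Lambda)_j/2\rceil$;
\item $d_{\Lambda_k}\ge\lfloor d_\Lambda/2\rfloor$ for all $k$.
\end{enumerate}
The system is \emph{$q$-ESP} if every collection has one. For $q=1$ and in the presence of (E3), condition (E2) says that $d_{\Lambda_1}+d_{\Lambda_2}\ge d_\Lambda$. Thus $1$-ESP is the usual ESP property. A graph is $q$-ESP if its clique system is.

For $x\in\R^n$, let $B(x)=\{y:\lfloor x\rfloor\le y\le\lceil x\rceil\}$. A polyhedron $P$ is \emph{box-integer} if its nonempty intersections with integer boxes are integer polytopes. Equivalently, each $x\in P$ is a convex combination of integer points of $P\cap B(x)$. We call the use of this fact \emph{rounding}. In particular, each $x\in P$ agrees with some integer point of $P$ on all its integer coordinates.

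\begin{theorem}[Cook~\cite{Cook}; Chervet, Grappe, and Robert~\cite{CGR}]\label{thm:cook}
A system describing $P$ is box-TDI if and only if it is TDI and $N_P(v)$ is box-integer for every vertex $v$.
\end{theorem}

A \emph{minor} of a cone is a cone obtained from it by permuting coordinates, changing their signs, and repeating the following operations, where $C$ denotes the current cone:
\begin{itemize}
\item passing to a \emph{face} of $C$;
\item passing to a \emph{tangent cone} $C+\R p$, where $p\in C$;
\item taking the \emph{section} $C\cap\{x_j=0\}$ and deleting coordinate $j$;
\item taking the \emph{projection} that deletes coordinate $j$.
\end{itemize}
The cone $C+\R p$ is described by the constraints of $C$ that are tight at $p$. Hence $p$ can be chosen integer. The next facts are known~\cite{CGR,EG}, and we include the short proof.

\begin{lemma}\label{lem:basic}
Let $C$ be a box-integer cone. Its minors are box-integer. If $C$ is pointed, its extreme rays are generated by $\{0,\pm1\}$ vectors. If $C$ is full-dimensional, its facets are defined by linear forms with coefficients in $\{0,\pm1\}$.
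\end{lemma}
\begin{proof}
Faces and sections inherit rounding. For a projection, round a preimage. For $x\in C+\R p$, round $x+Np\in C$ with $N$ a large integer. An extreme ray is box-integer, so it leaves $[-1,1]^n$ at an integer point. The hyperplane $a^\top x=0$ spanned by a facet is a tangent cone of that facet, so it is box-integer. If $a_i,a_j\ne0$, its point supported on $\{i,j\}$ with $x_i=1$ is therefore integer. Thus $a_i/a_j$ and, by symmetry, $a_j/a_i$ are integers.
\end{proof}

\section{Balanced Multiples}\label{sec:cones}
A cone $C$ is \emph{$q$-balanced} if, for every integer $z\in C$, the vector $qz$ is a sum of $2q$ integer points of $C\cap B(z/2)$. The balanced cones of~\cite{LP} are the $1$-balanced ones. We first extend the translation of~\cite{LP,LP2} to all $q$. We need a repeated halving argument of the kind used for TDI systems~\cite[Theorem 22.13]{Sch} and integrally convex sets~\cite{MMTT}.

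\begin{lemma}\label{lem:halving}
Let $C$ be a cone, and let $M\subseteq C\cap\Z^n$ contain $0$, be closed under addition, and generate $C$. If $z/2\in\conv(M\cap B(z/2))$ for all $z\in M$, then $C$ is box-integer and $M=C\cap\Z^n$.
\end{lemma}
\begin{proof}
We claim that $z/2^k\in\conv(M\cap U)$ whenever $z\in M$ and $U$ is an integer unit cube containing $z/2^k$. This is clear for $k=0$. For $k\ge1$, the integer box $2^{k-1}U$ contains $z/2$, and hence $B(z/2)$. So $z/2^k$ is a convex combination of points $y/2^{k-1}\in U$ with $y\in M$, and induction applies.

The points $z/2^k$ are dense in $C$. Each $x\in C$ is a limit of such points lying in a single cube $U$, so $x\in\conv(M\cap U)$. Since $B(x)$ is a face of $U$, we get $x\in\conv(M\cap B(x))$. Both assertions follow.
\end{proof}

\begin{lemma}\label{lem:minorclosed}
A $q$-balanced cone is box-integer, and all its minors are $q$-balanced.
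\end{lemma}
\begin{proof}
The first assertion is Lemma~\ref{lem:halving} with $M=C\cap\Z^n$. If $z$ lies in a face or a section, so do the $2q$ summands. For a projection, decompose an integer preimage of $z$, which exists by rounding. For $C+\R p$, decompose $z+2Np\in C$ and subtract $Np$ from each summand.
\end{proof}

\begin{proposition}\label{prop:translation}
A system describing $P$ is $q$-ESP if and only if it is TDI and $N_P(v)$ is $q$-balanced for every vertex $v$.
\end{proposition}
\begin{proof}
Suppose that the system is $q$-ESP, and fix a vertex $v$. Let $M$ consist of the vectors $z=d_\Lambda-r$, where the rows of $\Lambda$ are tight at $v$ and $r\in\Z^n_{\ge0}$ satisfies $r^\top v=0$. Given such a $z$, take a $q$-fold equitable subpartition of $\Lambda$. By (E2) and (E3), we can choose integer vectors $z_k\le d_{\Lambda_k}$ in $B(z/2)$ with sum $qz$: in each coordinate, round up for exactly $q$ suitable indices and down for the others. Then
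\[
qz^\top v=\sum_k z_k^\top v\le\sum_k d_{\Lambda_k}^\top v\le\sum_k b(\Lambda_k)\le q\,b(\Lambda)=qz^\top v.
\]
Equality holds throughout, so every $z_k$ lies in $M$. By Lemma~\ref{lem:halving}, $M=N_P(v)\cap\Z^n$. Hence $N_P(v)$ is $q$-balanced and, as $v$ was arbitrary, the system is TDI.

Conversely, let $\Lambda$ be a collection and let the vertex $v$ maximize $d_\Lambda^\top x$ over $P$. Write $qd_\Lambda$ as a sum of integer vectors $z_1,\dots,z_{2q}\in N_P(v)\cap B(d_\Lambda/2)$. TDIness gives collections with $d_{\Lambda_k}\ge z_k$ and $b(\Lambda_k)=z_k^\top v$. They satisfy (E2) and (E3), and their total cost is $qd_\Lambda^\top v\le q\,b(\Lambda)$.
\end{proof}

We now bring in lattices. As in~\cite{HKN}, an integer polyhedron $Q$ is \emph{spanning} if every integer point of $\aff Q$ is an integer affine combination of integer points of $Q$. A \emph{slice} of a cone $C$ is a nonempty set $F\cap\{x_E=\beta\}$, where $F$ is a face of $C$, $E\subseteq[n]$, and $\beta\in\Z^E$. Slices of box-integer cones are box-integer. A box-integer cone is \emph{slice-spanning} if all its slices are spanning.

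\begin{lemma}\label{lem:height}
Let $R$ be a box-integer polyhedron and $t\in\Z$. If $R'=R\cap\{x_j=t\}$ is spanning and has dimension $\dim R-1$, then $R$ is spanning.
\end{lemma}
\begin{proof}
Some point of $R$ satisfies $0<|x_j-t|<1$. Rounding it gives an integer point $u\in R$ with $u_j=t\pm1$. Fix an integer point $u'\in R'$. Each integer point of $\aff R$ differs from an integer point of $\aff R'$ by an integer multiple of $u-u'$.
\end{proof}

\begin{lemma}\label{lem:cells}
If $F$ is a face of a slice-spanning cone and $B$ is an integer box meeting $F$, then $R=F\cap B$ is spanning.
\end{lemma}
\begin{proof}
We use induction on $\dim R$. If a bound of $B$ defines a facet of $R$, that facet is spanning by induction, and Lemma~\ref{lem:height} applies. Otherwise, let $E$ be the set of coordinates that are constant on $R$, and let $Q\supseteq R$ be the slice of $F$ obtained by fixing them. A relative interior point of $R$ satisfies the bounds on all other coordinates strictly, so $\aff Q=\aff R$. Every facet of $R$ is defined by an inequality of $F$. Hence $R=Q$, which is spanning.
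\end{proof}

\begin{proposition}\label{prop:large}
For each $n$ there are positive integers $r(n)$ and $q_0(n)$ with the following properties. Every box-integer cone in $\R^n$ is $r(n)$-balanced. Every slice-spanning cone in $\R^n$ is $q$-balanced for all $q\ge q_0(n)$.
\end{proposition}
\begin{proof}
Let $z\in C$ be integer, let $F$ be the smallest face containing it, and put $R=F\cap B(z/2)$. Then $R$ is an integer polytope with $z/2$ in its relative interior. If $u_1,\dots,u_N$ are its integer points, there are positive integers $r,n_1,\dots,n_N$ with $r(z,2)=\sum_k n_k(u_k,1)$. Up to integer translation, there are finitely many pairs $(R,z/2)$ in dimension $n$, so one value of $r$ serves for all of them.

If $C$ is slice-spanning, then $R$ is spanning by Lemma~\ref{lem:cells}. Since $z-u_1\in\aff R$, there are integers $c_k$ with $(z,2)=\sum_k c_k(u_k,1)$. For $q=sr+t$ with $0\le t<r$, we obtain
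\[
q(z,2)=\sum_k(sn_k+tc_k)(u_k,1).
\]
The coefficients are nonnegative when $q$ is large. By the same finiteness, the threshold depends only on $n$.
\end{proof}

With Theorem~\ref{thm:cook}, Lemma~\ref{lem:minorclosed}, and Proposition~\ref{prop:translation}, this gives the following.

\begin{corollary}\label{cor:someq}
A system is box-TDI if and only if it is $q$-ESP for some $q$.
\end{corollary}

\section{The Obstruction}\label{sec:obstruction}
Let $m$ be odd, and let $V$ be a set of odd vectors in $\{0,1\}^m$. We call $\cone\{(v,1):v\in V\}$ an \emph{odd cone} if it contains $(\one,2)$. There is none with $m=1$, and the only one with $m=3$ is generated by the rows of $\Gamma$. The argument of~\cite[Proposition 4.2]{LP} applies to all of them.

\begin{proposition}\label{prop:odd}
An odd cone is not $q$-balanced for any odd $q$.
\end{proposition}
\begin{proof}
For $z=(\one,2)$, the integer points of the cone in $B(z/2)$ are the vectors $(v,1)$ with $v\in V$. A sum of $2q$ vectors of $V$ is even, whereas $q\one$ is odd.
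\end{proof}

We shall prove that nothing else can go wrong. The same proof will serve for perfect graphs, through the following notion. A cone $C$ is \emph{compressed} if it is generated by a finite set $\mathcal G$ of integer vectors and is described, within its linear hull $\lin C$, by finitely many inequalities $a(x)\ge0$ such that each linear form $a$ is integer on $\lin C\cap\Z^n$ and takes only the values $0$ and $1$ on $\mathcal G$.

A box-integer cone $C$ is \emph{critical} if it is pointed, full-dimensional, and not slice-spanning, while its proper faces and the cones $C+\R p$ with $p\in C\setminus\{0\}$ are all slice-spanning.

\begin{lemma}\label{lem:reduction}
Every box-integer cone that is not slice-spanning has a critical minor. If the cone is compressed, this minor can be chosen compressed.
\end{lemma}
\begin{proof}
We allow four kinds of \emph{reductions} of a box-integer cone $C$, and check that each preserves compressedness.
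\begin{enumerate}
\item Faces. Keep the generators lying in the face.
\item Tangent cones $C+\R p$. Add the negatives of the generators in the smallest face containing $p$, and keep the forms that vanish at $p$.
\item Projections that are injective on $\lin C$. The space $\lin C$ is a tangent cone of $C$, so it is box-integer. By rounding, the projection is a bijection between the integer points of $\lin C$ and those of its image. Generators and forms are carried along.
\item Sections $x_j=0$, when the lineality space $W$ of $C$ is not contained in $\{x_j=0\}$. Since $W$ is a face, rounding gives an integer $w\in W$ with $w_j=1$. Replace each generator $g$ by $g-g_jw$. The forms vanish on $w$, so their values are unchanged.
\end{enumerate}

Let $C\subseteq\R^n$ have a slice $Q=F\cap\{x_E=\beta\}$ that is not spanning. We claim that, unless $C$ is full-dimensional and pointed, some reduction of $C$ in $\R^{n-1}$ is not slice-spanning.

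Suppose that $C$ satisfies a nontrivial linear equation. Choose a coordinate $j$ occurring in such an equation, with $j\notin E$ if possible, and apply the third reduction. If $j\in E$, then $x_j$ is determined on $C$ by $x_{E\setminus\{j\}}$. In either case the image of $Q$ is a slice, and it is not spanning.

Suppose that $W\ne\{0\}$. Choose a coordinate $j$ that does not vanish on $W$, with $j\in E$ if possible, and apply the fourth reduction. If $j\in E$, the integer translate $Q-\beta_jw$ is a slice of the section. Otherwise $w_E=0$, so $Q\cap\{x_j=0\}$ is a slice of dimension $\dim Q-1$, and it is not spanning by Lemma~\ref{lem:height}. This proves the claim.

Among the cones that are not slice-spanning and are obtained from the given one by reductions, take one whose ambient dimension is minimum. By the claim, all such cones in that dimension are full-dimensional and pointed. Proper faces are not full-dimensional, and tangent cones at nonzero points are not pointed. So the chosen cone is critical.
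\end{proof}

The next proposition is the main step. We take a smallest slice that is not spanning and compare it with the adjacent parallel slices. This forces it to lie at lattice distance one from the apex.

\begin{proposition}\label{prop:critical}
A critical cone is not compressed, and it has an odd cone as a minor.
\end{proposition}
\begin{proof}
Let $C\subseteq\R^n$ be critical. Among its slices that are not spanning, choose one, $Q$, of minimum dimension $m$. Then $m\ge1$. No proper face contains $Q$, so $Q$ meets the interior of $C$. Let $E$ be the set of coordinates fixed in $Q$ and $O=[n]\setminus E$. For $y\in\R^E$, put
\[
Q(y)=\{x\in\R^O:(x,y)\in C\}.
\]
We identify $Q$ with $Q(\beta)$, where $\beta\in\Z^E$. It is full-dimensional in $\R^O$, so $|O|=m$.

\medskip\noindent\textbf{Claim 1.} \emph{The slice $Q$ lies in a cube $\ell+[0,1]^O$ with $\ell$ integer, and the slice $2Q=Q(2\beta)$ is spanning.}

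Suppose that a hyperplane $x_j=t$, with $j\in O$ and $t\in\Z$, meets the interior of $Q$. The intersection is a slice of dimension $m-1$, so it is spanning. By Lemma~\ref{lem:height}, so is $Q$, a contradiction. Hence $Q$ lies in a unit cube. As $Q$ is integer and full-dimensional, each $x_j$ takes both values $\ell_j$ and $\ell_j+1$ on it. The hyperplane $x_j=2\ell_j+1$ thus meets the interior of $2Q$, and the same argument shows that $2Q$ is spanning.

\medskip
For each facet of $Q$, choose a facet of $C$ that cuts it out, and let $a$ be the corresponding form of Lemma~\ref{lem:basic}, with $a\ge0$ on $C$. Let $\mathcal A$ be the set of chosen forms.

\medskip\noindent\textbf{Claim 2.} \emph{All integer points of $Q$ have the same parity, and $a_j=\pm1$ for all $a\in\mathcal A$ and $j\in O$.}

Let $L\subseteq\Z^O$ be the lattice generated by the differences of integer points of $Q$. It has finite index $k\ge2$. Each facet of $Q$ is a slice of a proper face of $C$, so it is spanning. Hence, for every $a\in\mathcal A$, the lattice $L$ contains the kernel of the surjection $x\mapsto a(x,0)$ from $\Z^O$ to $\Z$. It follows that
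\[
L=\{x\in\Z^O:a(x,0)\equiv0 \pmod k\}\qquad\text{for every }a\in\mathcal A.
\]
In particular, $a_j=0$ if and only if $e_j\in L$. So all forms of $\mathcal A$ have the same support in $O$, and this support is $O$ because $Q$ is bounded. If $k\ge3$, then $a_j=a_{j'}$ if and only if $e_j-e_{j'}\in L$. All facets of $Q$ would then be parallel, and $Q$ would be a unit segment, which is spanning. Thus $k=2$, and $L$ consists of the even vectors. This proves Claim 2.

\medskip
Each $a\in\mathcal A$ vanishes at some point $(u,\beta)$ with $u\in Q$ integer. Claim 2 therefore gives
\begin{equation}\label{eq:parity}
a(x,\beta)\text{ is even for }x\in Q\cap\Z^O,\qquad a(x,2\beta)\equiv\sum_{j\in O}x_j\pmod 2\ \text{ for }x\in\Z^O.
\end{equation}
Being spanning, $2Q$ contains an odd integer point. By~\eqref{eq:parity}, such a point is interior to $2Q$, so by Claim 1 it equals $z=2\ell+\one$. Thus $z$ is the unique odd integer point of $2Q$, and $a(z,2\beta)\ge1$ for all $a\in\mathcal A$.

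Fix $i\in O$. By linear programming duality, there are nonnegative combinations $\varphi=\sum_a\mu_aa$ and $\varphi'=\sum_a\mu'_aa$ of the forms of $\mathcal A$ such that
\[
\varphi(x,\beta)=x_i-\ell_i,\qquad \varphi'(x,\beta)=\ell_i+1-x_i\qquad\text{for all }x\in\R^O.
\]
Put $\nu_a=\mu_a+\mu'_a$ and $\sigma=\varphi+\varphi'=\sum_a\nu_aa$. The linear form $\sigma$ depends only on the coordinates in $E$, and $\sigma(\beta)=1$. Moreover,
\[
1=\sum_a\mu_aa_i\le\sum_a\mu_a\le\sum_a\mu_a\,a(z,2\beta)=\varphi(z,2\beta)=1,
\]
and the same holds for $\mu'$, with $-a_i$ in place of $a_i$. Consequently,
\begin{equation}\label{eq:nu}
\sum_a\nu_a=2,\qquad\text{and}\qquad a(z,2\beta)=1\ \text{ whenever }\nu_a>0.
\end{equation}

Let $e$ be a unit vector of $\R^E$ or the negative of one. Since $Q$ meets the interior of $C$, the cone contains a point $(x,\beta+\varepsilon e)$ with $0<\varepsilon<1$. Rounding it shows that $Q(\beta+e)$ is nonempty. Since $Q$ is bounded, $Q(0)=\{0\}$, so $Q(\beta+e)$ is an integer polytope. Clearly,
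\begin{equation}\label{eq:sum}
Q(\beta+e)+Q(\beta-e)\subseteq2Q.
\end{equation}

\noindent\textbf{Claim 3.} \emph{If $\beta+e\ne0$ and $x_i$ is constant on $Q'=Q(\beta+e)$, then $Q'$ contains integer points of both parities.}

Suppose not. Let $H=\R^O\times(\beta+\R e)$, and let $t$ be the affine function on $H$ that equals $0$ over $\beta+e$ and $1$ over $\beta$. The set $K=C\cap H\cap\{0\le t\le1\}$ is an integer polytope of dimension $m+1$. It is the convex hull of its two ends, which are copies of $Q'$ and $Q$. For a suitable $\delta\in\{0,1\}$, the function $\chi=\sum_{j\in O}x_j+\delta t$ has the same parity at all integer points of $K$.

Take $p$ in the relative interior of $Q'$, put $\hat p=(p,\beta+e)\ne0$, and let $T=C+\R\hat p$. Let $\mathcal F$ be the set of facets of $K$ containing $\hat p$. As $\dim Q'<m$, the end $t=0$ is not a facet of $K$. So each member of $\mathcal F$ is cut out by a facet of $C$ containing $\hat p$. Conversely, every inequality of $T$ is valid on $K$ and tight at $\hat p$. Hence $T\cap H$ is described in $H$ by the inequalities of $\mathcal F$, and it equals $\hat p+\R_{\ge0}(K-\hat p)$. The slice of $T$ over $\beta$ is therefore
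\[
\overline Q=Q+\R_{\ge0}(Q'-p).
\]

Since $x_i$ is constant on $Q'$, the slice $\overline Q$ lies in the strip $\ell_i\le x_i\le\ell_i+1$. So no integer point $x$ of $\overline Q$ is interior, and $(x,\beta)\in\aff G$ for some $G\in\mathcal F$. Now $G$ is the intersection of a proper face of $C$ with an integer box, so it is spanning by Lemma~\ref{lem:cells}. Thus $\chi$ has the same parity at $(x,\beta)$ as at the integer points of $K$. All integer points of the full-dimensional slice $\overline Q$ then have the same parity, and $T$ is not slice-spanning. This contradicts criticality and proves Claim 3.

\medskip\noindent\textbf{Claim 4.} \emph{If $\beta\ne\pm e$, then $\sigma(e)=0$.}

Write $Q^\pm=Q(\beta\pm e)$. It suffices to show that $\sigma(\beta+e)=1$.

Suppose first that $x_i$ is constant on neither $Q^+$ nor $Q^-$. By~\eqref{eq:sum}, both have width exactly one in $x_i$, and $x_i$ takes both values $2\ell_i$ and $2\ell_i+2$ on $Q^++Q^-$. If $p^\pm$ minimizes $x_i$ over $Q^\pm$, then
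\[
\varphi(p^+,\beta+e)+\varphi(p^-,\beta-e)=p^+_i+p^-_i-2\ell_i=0.
\]
Both terms are nonnegative, so both vanish. Hence $\varphi(x,\beta+e)=x_i-p^+_i$ for all $x$. Using maximizers, we find in the same way that $\varphi'(x,\beta+e)=p^+_i+1-x_i$. Adding the two identities gives $\sigma(\beta+e)=1$.

Otherwise, replacing $e$ by $-e$ if necessary, we may assume that $x_i$ is constant on $Q^-$. By Claim 3, $Q^-$ contains integer points of both parities. By~\eqref{eq:sum}, an integer point of $Q^+$ and an integer point of $Q^-$ of the opposite parity must sum to $z$. So $Q^+$ has at most one integer point of each parity. By Claim 3 again, $Q^+$ is not a single point. Thus it contains integer points $p,p'$ of opposite parities, and $z-p,\,z-p'\in Q^-$. If $\nu_a>0$, then~\eqref{eq:nu} gives
\[
a(p,\beta+e)+a(z-p,\beta-e)=1.
\]
Both terms are nonnegative integers, so $a(p,\beta+e)\in\{0,1\}$. The same holds for $p'$. By Claim 2 the two values have different parities, so $a(p,\beta+e)+a(p',\beta+e)=1$. Summing with the weights $\nu_a$ yields $2\sigma(\beta+e)=\sum_a\nu_a=2$. This proves Claim 4.

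\medskip
Since $\sigma\ne0$, Claim 4 shows that $\beta$ is a unit vector up to sign, and that $\sigma$ vanishes on the other unit vectors. After a sign change, there is an index $h\in E$ such that
\begin{equation}\label{eq:sigma}
\beta=e_h\qquad\text{and}\qquad\sum_a\nu_aa=x_h.
\end{equation}

Suppose that $C$ is compressed, with generating set $\mathcal G$. Its description contains a positive integer multiple of each $a\in\mathcal A$, so $a(g)\in\{0,1\}$ for all $g\in\mathcal G$. Let $\nu_a>0$. By~\eqref{eq:sigma}, $g_h$ is a nonnegative integer, and it is positive when $a(g)=1$. Hence $a\le x_h$ on $C$. For an integer point $u\in Q$, this gives $0\le a(u,\beta)\le1$, and so $a(u,\beta)=0$ by~\eqref{eq:parity}. Summing over $a$ gives $\sigma(\beta)=0$, a contradiction. So $C$ is not compressed.

Finally, take the sections $x_j=0$ for all $j\in E\setminus\{h\}$. Since $x_h\ge0$ on $C$ and $Q(0)=\{0\}$, the resulting minor is $C_0=\cone(Q\times\{1\})$. By Lemma~\ref{lem:basic}, the vertices of $Q$ are $\{0,\pm1\}$ vectors. After sign changes, we may therefore assume that $\ell=0$ and $z=\one$. Then $(\one,2)\in C_0$, and $m$ is odd because $z$ is. For $a\in\mathcal A$, we have $a(\one,\beta)=a(\one,2\beta)-a_h\ge0$, so $\one\in Q$. By Claim 2, all vertices of $Q$ are odd. Thus $C_0$ is an odd cone.
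\end{proof}

\begin{theorem}\label{thm:main}
For a box-integer cone $C\subseteq\R^n$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $C$ is $q$-balanced for some odd $q$;
\item no minor of $C$ is an odd cone;
\item $C$ is slice-spanning;
\item $C$ is $q$-balanced for every $q\ge q_0(n)$.
\end{enumerate}
All four hold if $C$ is compressed.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:minorclosed} and Proposition~\ref{prop:odd} give (i)$\Rightarrow$(ii). Lemma~\ref{lem:reduction} and Proposition~\ref{prop:critical} give (ii)$\Rightarrow$(iii), and they also show that a compressed box-integer cone satisfies (iii). Proposition~\ref{prop:large} gives (iii)$\Rightarrow$(iv), and (iv)$\Rightarrow$(i) is immediate.
\end{proof}

Theorem~\ref{thm:cook} and Proposition~\ref{prop:translation} turn this into a statement about systems.

\begin{corollary}\label{cor:systems}
Consider a box-TDI system describing $P\subseteq\R^n$. If some vertex normal cone of $P$ has an odd cone as a minor, the system is $q$-ESP for no odd $q$. Otherwise, it is $q$-ESP for every $q\ge q_0(n)$.
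\end{corollary}

In particular, for $n\le5$ the cone of $\Gamma$ is the only obstruction.

Lancini and Pisanu~\cite{LP} conjectured that testing balancedness is co-NP-complete. Even membership in co-NP is not evident, since one must certify that a vector has no balanced decomposition. For large multiples, the proof above supplies a certificate.

\begin{corollary}\label{cor:conp}
Given a rational matrix $A$, deciding whether $C=\{x:Ax\ge0\}$ is $q$-balanced for all large $q$ is in co-NP.
\end{corollary}
\begin{proof}
If $C$ is not box-integer, the answer is negative by Lemma~\ref{lem:minorclosed}, and this has a short certificate~\cite{CGR}. In the remaining negative instances, we exhibit the minor $C_0\subseteq\R^{m+1}$ from the proof of Proposition~\ref{prop:critical}. Keep the projected coordinates as auxiliary variables. Each nontrivial face, tangent cone, or section then turns inequalities into equations, drops the inequalities that are slack at a given point, or adds an equation $x_j=0$. So the construction of $C_0$ can be given and checked in polynomial time.

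We also give the forms $a$ with $\nu_a>0$, restricted to $\R^{m+1}$, and their weights. Choosing $\mu$ and $\mu'$ basic, there are at most $2m$ of them, and the weights have polynomial size. All their coefficients are $\pm1$, by Claim 2 and because $a(\one,1)$ is even while $m$ is odd. The verifier checks this, checks that $m$ is odd, that $\sum_a\nu_a=2$, and that $\sum_a\nu_aa=x_{m+1}$, and uses linear programming to check that the forms are nonnegative on $C_0$ and that $(\one,2)\in C_0$.

If these tests succeed, $C_0$ contains no integer point $(v,1)$ with $v$ even. Indeed, each form would be odd, hence at least $1$, at that point, which would give $1\ge2$. As in Proposition~\ref{prop:odd}, $C_0$ is then $q$-balanced for no odd $q$. By Lemma~\ref{lem:minorclosed}, neither is $C$.
\end{proof}

\section{Box-Perfect Graphs}\label{sec:graphs}
A full-dimensional integer polytope is \emph{compressed} if each of its primitive facet normals takes only two consecutive values on its vertices; see Sullivant~\cite{Sul}.

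\begin{theorem}\label{thm:compressed}
Every box-TDI system describing a full-dimensional compressed integer polytope $P\subseteq\R^n$ is $q$-ESP for all $q\ge q_0(n)$.
\end{theorem}
\begin{proof}
Let $v$ be a vertex. The cone $N_P(v)$ is generated by the primitive outer normals $g$ of the facets containing $v$. It is described by the inequalities $(v-u)^\top z\ge0$, where $u$ ranges over the vertices of $P$. The vectors $v-u$ are integer and $(v-u)^\top g\in\{0,1\}$, so $N_P(v)$ is a compressed cone. By Theorem~\ref{thm:cook}, it is box-integer and the system is TDI. Theorem~\ref{thm:main} and Proposition~\ref{prop:translation} conclude the proof.
\end{proof}

Facet width one cannot be relaxed to width two. The integer parallelotope $\{x:-2\cdot\one\le\Gamma(x-v)\le0\}$ of~\cite{LP} has a box-TDI description and has width two in every facet direction. Its normal cone at $v$ is odd, so no system describing it is $q$-ESP for an odd $q$.

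\begin{theorem}\label{thm:graphs}
A graph on $n$ vertices is box-perfect if and only if it is $q$-ESP for every $q\ge q_0(n)$.
\end{theorem}
\begin{proof}
A graph that is $q$-ESP for some $q$ is box-perfect by Corollary~\ref{cor:someq}. Conversely, suppose that the clique system is box-TDI. It is then TDI with an integer right-hand side, so it describes an integer polytope, whose vertices are the incidence vectors of the stable sets. This polytope is full-dimensional. Each primitive facet normal is a vector $-e_j$ or the incidence vector of a clique, and a clique meets a stable set at most once. So the polytope is compressed, and Theorem~\ref{thm:compressed} applies.
\end{proof}

To obtain~\eqref{eq:intro}, decompose $qd$ in the normal cone at a stable set of maximum $d$-weight. The function $\alpha$ is linear on that cone.

\section{Conclusions}
We showed that, for box-TDI systems with an integral matrix, every failure of ESP that persists for arbitrarily large multiples is explained by an odd cone, and that box-perfect graphs have no such failure. In particular, the conjecture of Ding, Zang, and Zhao cannot be refuted by an argument of the kind that works for general polyhedra. A counterexample would need a weight vector $d$ for which~\eqref{eq:intro} is solvable for all large $q$ but not for $q=1$.

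We have not determined the minor-minimal box-integer odd cones, and we do not know whether Theorem~\ref{thm:graphs} has an analogue for box-Mengerian hypergraphs. The main remaining problem is whether large multiples are needed at all.

\begin{question}
Is every box-integer cone with no odd cone as a minor balanced?
\end{question}

By Theorem~\ref{thm:main} and Corollary~\ref{cor:conp}, a positive answer would prove that box-perfect graphs are ESP, and that testing balancedness of a cone given by inequalities is in co-NP.

\end{document}
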